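\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U_T}
\newcommand{\LT}{\mathcal L_T}
\newcommand{\X}{\mathcal X}
\newcommand{\Reach}{\mathfrak R_T}
\newcommand{\Rad}{\mathsf R}
\newcommand{\RF}{\mathcal F_T}
\newcommand{\Mom}{\mathsf M}
\newcommand{\sinc}{\operatorname{sinc}}
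\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Local reconstruction and control cost for point sources]{Control of Acoustic Waves by Arbitrarily Many Point Sources: Local Reconstruction and Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the acoustic equation
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_jq_j(t)\,\delta_{z_j}
\quad\text{in }(0,\infty)\times\R^3,\qquad w(0)=\partial_tw(0)=0,
\]
with speed $c=\sqrt{k/\rho}$, amplitudes $q_j\in L^2(0,T)$, and a locally finite set of points $z_j$. For finitely many points, Ammari and Sini showed that the terminal energy is coercive on $H_0^1$ amplitudes, with a normalized constant $c_T$ that depends on the whole configuration. We prove the following.
\begin{enumerate}
\item Each $q_j$ is stably determined by the terminal state in the single ball $B(z_j,cT)$, whatever the other sources emit.
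\item Let $\Pi(\tau)=\inf_j\prod_{\ell\ne j}\min\{1,|z_j-z_\ell|/(c\tau)\}^2$. Then $c_T\ge\Pi(\Lambda T)$ with an absolute constant $\Lambda$. For every collinear array, $c_T\le\Pi(T/9)$.
\item The constant $c_T$ is positive exactly when the points are uniformly separated. In that case the reachable space is closed, and a finite-energy state is reachable as soon as it is reachable on each ball of a fixed radius greater than $2cT$.
\item For every fixed array of $2\le M<\infty$ points, $T^{2p}c_T$ has a positive limit as $T\to\infty$, which we identify. The integer $p$ is an interpolation degree for polynomial waves. It equals $\lceil\sqrt M\rceil-1$ generically, and $M-1$ exactly for collinear arrays.
\end{enumerate}
For the cubic lattice with spacing $d$, we show that $\log(1/c_T)$ has order $(cT/d)^2$ at long times.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The propagation problem}
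Fix a bulk modulus $k>0$, a density $\rho>0$ and a duration $T>0$, and write $c=\sqrt{k/\rho}$. An \emph{array} is a nonempty set $Z=\{z_j\}\subset\R^3$ of distinct points, with finitely many in each bounded set. The amplitudes are taken in the product space $\LT=\prod_jL^2(0,T)$ and extended by zero. No summability in $j$ is assumed. The problem
\begin{equation}\label{eq:main}
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_jq_j(t)\delta_{z_j},\qquad w(0)=\partial_tw(0)=0,
\end{equation}
is solved by the locally finite sum
\[
w(t,x)=\frac{\rho}{4\pi}\sum_j\frac{q_j(t-|x-z_j|/c)}{|x-z_j|}.
\]
Its terminal state $S_Tq=(w(T),\partial_tw(T))$ is a pair of distributions. The energy of a state in an open set $B$ is
\[
\E_B(u_0,u_1)=\frac12\int_B\bigl(\rho^{-1}|\nabla u_0|^2+k^{-1}|u_1|^2\bigr)\dd x,
\]
with the value $+\infty$ unless $\nabla u_0$ and $u_1$ are square integrable in $B$. We write $\E=\E_{\R^3}$ and give $\X=\dot H^1(\R^3)\times L^2(\R^3)$ the norm $\E^{1/2}$. The control space is
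\[
\U=\Bigl\{q:\ q_j\in H_0^1(0,T),\quad \norm q_{\U}^2:=\sum_j\norm{q_j'}_{L^2}^2<\infty\Bigr\},
\]
and the reachable space is $\Reach=S_T(\U)$. The stability of source synthesis is measured by
\begin{equation}\label{eq:cT}
c_T=\inf_{0\ne q\in\U}\frac{\E(S_Tq)}{\kappa_0\norm q_{\U}^2},\qquad \kappa_0=\frac{\rho^2c}{4\pi k}.
\end{equation}
We ask how much of the terminal state is needed to recover one amplitude, and which features of the array determine $c_T$.

\subsection{Motivations}
Loudspeaker arrays and clouds of resonant bubbles, the two applications discussed in~\cite{AS}, can contain very many emitters. Waves from two points at distance at least $2cT$ have not overlapped by time $T$. One therefore expects the cost to reflect the local crowding of the sources, and not their total number. Finite propagation does not prove this. The wave of one source may be nearly cancelled by its neighbours, theirs by further neighbours, and so on across the array. Our local estimate bounds the effect of all such chains.

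\subsection{Related results and the contribution of this paper}
\noindent\emph{Finite arrays.}
Let $a_{j\ell}=|z_j-z_\ell|/c$ and $G(\omega)=(\sinc(\omega a_{j\ell}))_{j,\ell}$, where $\sinc x=(\sin x)/x$ and $\sinc0=1$. For $M<\infty$ sources, Ammari and Sini~\cite[Theorem~1.1]{AS} proved that
\begin{equation}\label{eq:AS}
c_T\ge\frac12\inf_{|\omega|\ge\pi/(2T)}\lambda_{\min}G(\omega)>0,
\qquad \E(S_Tq)\le M\kappa_0\norm q_{\U}^2.
\end{equation}
Their theorem also identifies the $H^1$ amplitudes with finite terminal energy, shows that $\Reach$ is closed and has infinite codimension, and describes it through the complete radiation field. Positivity in~\eqref{eq:AS} comes from unique continuation and is not uniform in $M$. For instance, for points on a line with fixed spacing $d<2cT$, the Toeplitz matrix $G(\pi/(2T))$ has a symbol vanishing on an interval, so the bound tends to zero as $M\to\infty$. The same paper finds the long-time order of $c_T$ for regular simplices and the equally spaced collinear triple, and leaves the exponent of a general configuration open~\cite[Section~7.3]{AS}.

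Later work of these authors treats finitely many sources in one dimension~\cite{AS1}, where injectivity can fail, and in the presence of a dispersive inclusion~\cite{AS2}. The latter paper allows $L^2$ amplitudes and contains the finite-energy criterion for them when $M<\infty$; see~\cite[Remark~2.2]{AS2}.

\medskip
\noindent\emph{Identification of point sources.}
Polynomials in $\zeta\cdot x$ with $\zeta\cdot\zeta=0$ are a classical tool for separating finitely many sources. El Badia and Ha-Duong~\cite{EH} use them for the Laplace equation, and Moradifam~\cite{Mo} uses the corresponding Lagrange polynomials for stability. Their products with plane waves appear in El Badia and Nara~\cite{EN} and in Ohe, Inui and Ohnaka~\cite{OIO}. In these works the locations are unknown and the measurements surround all the sources. We borrow these test functions.

\medskip
\noindent\emph{Gram matrices and small eigenvalues.}
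Products of local distances bound the least singular value of Fourier matrices; see Kunis and Nagel~\cite{KN} and Li~\cite{Li}. Fannjiang and Nguyen~\cite{FN} bound $G(\omega)$ below when $\omega\min_{j\ne\ell}a_{j\ell}$ exceeds a multiple of $M^{2/3}$. Malamud and Schm\"udgen~\cite{MS} study stationary Gram operators of infinite sets in $\R^3$. The link between flat kernels and polynomial interpolation is developed by Barthelm\'e and Usevich~\cite{BU}. The principle that a zero of a Toeplitz symbol produces a higher-order Wirtinger constant goes back to Kac, Murdock and Szeg\H o, Parter, and Widom; see~\cite{BW}. Section~\ref{sec:long} adapts it to the present problem.

\medskip
\noindent\emph{Main contributions.}
The new step is an exact identity that extracts one amplitude from finitely many angular moments of the radiation field, with coefficients that are controlled for any number of sources. Data outside $B(z_j,cT)$ change these moments only by polynomials in time, and the vanishing of $q_j$ after $T$ determines the resulting polynomial error. This gives a local form of the theorem of~\cite{AS}, with explicit constants, valid also for infinite arrays. We then settle the question on the long-time exponent.

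\subsection{Main theorems}
Set $B_j=B(z_j,cT)$, an open ball, and
\[
\Pi_j(\tau)=\prod_{\ell\ne j}\min\Bigl\{1,\frac{a_{j\ell}}\tau\Bigr\}^2,\qquad
\Pi(\tau)=\inf_j\Pi_j(\tau).
\]
Each $\Pi_j(\tau)$ is positive, since only finitely many factors differ from one. Let
\[
m_j=\#\{\ell\ne j:a_{j\ell}<2T\},\qquad N_T=1+\sup_jm_j,\qquad d_{\min}=\inf_{j\ne\ell}|z_j-z_\ell|,
\]
with $d_{\min}=\infty$ for one source. With $\Rad u(\sigma,\theta)=\int_{x\cdot\theta=\sigma}u$ the Radon transform, the radiation field is
\begin{equation}\label{eq:rad}
\RF[u_0,u_1](s,\theta)=(c\,\Rad\Delta u_0-\partial_\sigma\Rad u_1)\bigl(c(T-s),\theta\bigr).
\end{equation}

\begin{theorem}[Local reachability and synthesis]\label{thm:main}
Let $Z$ be any array, let $T>0$, and put $\Lambda=3\cdot10^4$.
\begin{enumerate}
\item If $q\in\LT$ and $\E_{B_j}(S_Tq)<\infty$ for some $j$, then $q_j\in H^1(0,T)$, $q_j(T)=0$, and
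\begin{equation}\label{eq:local}
\kappa_0\,\Pi_j(\Lambda T)\,\norm{q_j'}_{L^2(0,T)}^2\le2\,\E_{B_j}(S_Tq).
\end{equation}
In particular, the restriction of $S_Tq$ to $B_j$ determines $q_j$.
\item If $q\in\LT$ and $\E(S_Tq)<\infty$, then every $q_j$ lies in $H_0^1(0,T)$ and
\begin{equation}\label{eq:global}
\kappa_0\sum_j\Pi_j(\Lambda T)\norm{q_j'}_{L^2}^2\le\E(S_Tq).
\end{equation}
Hence $c_T\ge\Pi(\Lambda T)$. If $Z$ lies on a line, then
\begin{equation}\label{eq:two-sided}
\Pi(\Lambda T)\le c_T\le\Pi(T/9).
\end{equation}
\item We have $c_T>0$ if and only if $d_{\min}>0$. In that case $q\in\LT$ has finite terminal energy exactly when $q\in\U$, and then
\begin{equation}\label{eq:separated}
\kappa_0e^{-C(cT/d_{\min})^3}\norm q_{\U}^2\le\E(S_Tq)\le N_T\kappa_0\norm q_{\U}^2,
\end{equation}
where $C$ is absolute and $N_T\le(1+4cT/d_{\min})^3$. Moreover $S_T$ is then an isomorphism of $\U$ onto the closed subspace $\Reach$ of $\X$, whose codimension among states supported in $\bigcup_j\overline{B_j}$ is infinite.
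\item Let $d_{\min}>0$, $r>2cT$ and $y\in\X$. Each of the following is equivalent to $y\in\Reach$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item on every ball of radius $r$, the state $y$ agrees with $S_Tq$ for some $q\in\LT$, which may depend on the ball;
\item $\RF[y](s,\theta)=\rho\sum_jf_j(s+\theta\cdot z_j/c)$ in $L^2(\R\times\Sph)$, for some $f_j\in L^2(0,T)$ of mean zero with $\sum_j\norm{f_j}_{L^2}^2<\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

By~\eqref{eq:two-sided}, the lower bound is attained on every collinear array, up to a dilation of time by an absolute factor. We have not tried to optimize $\Lambda$. Other arrays can be better conditioned, as the next theorem shows.

For a finite array, let $p(Z)$ be the least $n$ such that, for each $j$, some polynomial $u(t,x)$ of total degree at most $n$ satisfies
\begin{equation}\label{eq:interp}
\partial_t^2u=c^2\Delta u,\qquad u(t,z_\ell)=\delta_{j\ell}\quad\text{for all }t\text{ and }\ell.
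\end{equation}
For $p\ge1$ put
\[
\mu_p=\inf_{0\ne g\in H_0^{p+1}(0,1)}\frac{\norm{g^{(p+1)}}_{L^2}^2}{\norm{g'}_{L^2}^2}>0.
\]

\begin{theorem}[Long-time cost]\label{thm:long}
In \textup{(i)} and \textup{(ii)}, let $Z$ have $2\le M<\infty$ points and let $p=p(Z)$.
\begin{enumerate}
\item The limit $\gamma=\lim_{\omega\to0}\omega^{-2p}\lambda_{\min}G(\omega)$ exists in $(0,\infty)$, and
\[
\lim_{T\to\infty}T^{2p}c_T=\gamma\mu_p.
\]
\item We have $\lceil\sqrt M\rceil-1\le p\le M-1$. The lower value is taken outside a proper algebraic subset of $(\R^3)^M$. The upper value is taken if and only if $Z$ is collinear.
\item Let $R=cT/d$ exceed a suitable absolute constant. Then, with absolute comparison constants,
\[
\log\frac1{c_T}\asymp
\begin{cases}
\min\{M,R\}\log(2+R/M)&\text{for $2\le M\le\infty$ collinear points with spacing $d$},\\
R^2&\text{for }Z=d\,\Z^3.
\end{cases}
\]
\end{enumerate}
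\end{theorem}

Section~\ref{sec:setting} collects the facts we need on radiation fields, and Section~\ref{sec:elim} proves the elimination identity. Theorem~\ref{thm:main}(i) is obtained in Section~\ref{sec:local} and the other parts in Section~\ref{sec:range}. Section~\ref{sec:cost} contains the proof of Theorem~\ref{thm:long}.

\section{Distributional states and radiation fields}\label{sec:setting}

\subsection{Conventions and known identities}
Replacing $w$ by $(c/\rho)w(t,cx)$ and $z_j$ by $z_j/c$ preserves the amplitudes, the delays and $\E/\kappa_0$. We therefore take $k=\rho=c=1$, so that $\kappa_0=1/(4\pi)$. The further change $w\mapsto bw(bt,bx)$ divides $T$ and $Z$ by $b$, and multiplies both the energies and $\norm{q_j'}_{L^2}^2$ by $b$. We use $\widehat f(\omega)=\int f(t)e^{-i\omega t}\dd t$. Complex amplitudes may be used in~\eqref{eq:cT}, because numerator and denominator both split into the contributions of the real and imaginary parts.

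Write $S_T^jg$ for the state produced by the amplitude $g$ at $z_j$ alone. We use the following facts from~\cite[Proposition~2.1 and Theorems~2.3, 5.1 and~5.3]{AS}. The second is the classical radiation isometry~\cite{LP}.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item The map $S_T^j:L^2(0,T)\to L^2\times\dot H^{-1}$ is bounded, and its values are supported in $\overline{B_j}$. For $g\in H_0^1(0,T)$, we have $S_T^jg\in\X$ and $\E(S_T^jg)=\kappa_0\norm{g'}_{L^2}^2$.
\item The map $\RF$ extends from test functions to $\X$, with $\E(y)=\frac{\kappa_0}{4\pi}\norm{\RF[y]}_{L^2(\R\times\Sph)}^2$.
\item For $g\in H_0^1(0,T)$, we have $\RF[S_T^jg](s,\theta)=g'(s+\theta\cdot z_j)$.
\end{enumerate}
\end{proposition}

For a compactly supported distribution $u$, define $\Rad u$ by
\[
\ip{\Rad u}\phi=\Bigl\langle u,\int_{\Sph}\phi(\theta\cdot x,\theta)\dd\theta\Bigr\rangle.
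\]
This operation is continuous along sequences with a common compact support. By approximation, \eqref{eq:rad} then agrees with the extension in (ii) on compactly supported elements of $\X$. Likewise, (iii) holds for all $g\in L^2(0,T)$, where $g'$ is the distributional derivative on $\R$.

For a finite array, put
\[
V_\omega\xi(\theta)=\sum_j\xi_je^{i\omega\theta\cdot z_j},\qquad V_\omega:\C^M\to L^2\bigl(\Sph,\mathrm d\theta/4\pi\bigr).
\]
Then $V_\omega^*V_\omega=G(\omega)$ for real $\omega$. This matrix is positive definite for $\omega\ne0$ and tends to $I$ at infinity~\cite[Lemma~3.4]{AS}. Let $A_a$ be convolution with $(2a)^{-1}\mathbf1_{[-a,a]}$, and let $A_0=I$. Proposition~\ref{prop:known} and Plancherel's theorem give the energy identities of~\cite[Section~3]{AS}: for $q\in\U$,
\begin{equation}\label{eq:energy}
\frac{\E(S_Tq)}{\kappa_0}=\frac1{2\pi}\int_\R\omega^2\norm{V_\omega\widehat q(\omega)}^2\dd\omega
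=\sum_{j,\ell}\ip{A_{a_{j\ell}}q_\ell'}{q_j'}_{L^2}.
\end{equation}

\subsection{Angular moments of exterior data}
For a polynomial $Y$ on $\Sph$ and a distribution $F$ on $\R\times\Sph$, set
\[
\Mom_YF(s)=\frac1{4\pi}\int_{\Sph}Y(\theta)F(s,\theta)\dd\theta.
\]
The next lemma is a classical fact, dual to the moment conditions for the Radon transform~\cite{He}. We prove the form we need.

\begin{lemma}\label{lem:exterior}
Let $u$ be a compactly supported distribution that vanishes in $B(0,1)$, and let $\deg Y\le n$. On $(-1,1)$, the distribution $\Mom_Y\Rad u$ is a polynomial of degree at most $n$.
\end{lemma}
\begin{proof}
Let $\phi$ be a test function supported in $[-b,b]$, with $b<1$. The pairing of $\Mom_Y\Rad u$ with $\phi^{(n+1)}$ equals $\ip u\Psi$, where
\[
\Psi(x)=\frac1{4\pi}\int_{\Sph}Y(\theta)\phi^{(n+1)}(\theta\cdot x)\dd\theta
=\frac12\int_{-1}^1Y_x(\mu)\phi^{(n+1)}(|x|\mu)\dd\mu.
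\]
Here $Y_x(\mu)$ is the mean of $Y$ on the circle $\theta\cdot x=\mu|x|$. Choose the third axis along $x$. The mean of $\theta^\alpha$ is zero if $\alpha_1+\alpha_2$ is odd, and otherwise is a multiple of $(1-\mu^2)^{(\alpha_1+\alpha_2)/2}\mu^{\alpha_3}$. Thus $Y_x$ is a polynomial of degree at most $n$. For $|x|>b$, integrating by parts $n+1$ times gives $\Psi(x)=0$. Hence $\Psi\in C_c^\infty(B(0,1))$ and $\ip u\Psi=0$.
\end{proof}

\section{An exact elimination identity}\label{sec:elim}

\begin{theorem}[Elimination of the neighbouring sources]\label{thm:elim}
Let $m\ge0$, let $z_1,\dots,z_m\in\R^3\setminus\{0\}$, and put $a_\ell=|z_\ell|$. Define $E_\nu$ by $\prod_\ell(1+\lambda/a_\ell)=\sum_\nu E_\nu\lambda^\nu$. There are complex polynomials $Y_0,\dots,Y_m$ on $\Sph$, of degree at most $2m$, with
\begin{equation}\label{eq:Y-bound}
\sup_{\Sph}|Y_\nu|\le8^m\,\nu!\,E_\nu
\end{equation}
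and the following property. If $f_0,\dots,f_m$ are compactly supported distributions on $\R$ and $F(s,\theta)=f_0(s)+\sum_{\ell=1}^mf_\ell(s+\theta\cdot z_\ell)$, then
\begin{equation}\label{eq:elim}
f_0^{(m)}=\sum_{\nu=0}^m\partial_s^{m-\nu}\Mom_{Y_\nu}F.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a complex vector field.} Identify $SO(3)$ with the positively oriented orthonormal frames $(e_1,e_2,\theta)$, and integrate with respect to its Haar probability measure. The vector $\theta$ is then uniformly distributed on $\Sph$. For $b=1,2$, let $X_b$ generate the flow
\[
(e_b,\theta)\mapsto(e_b\cos t-\theta\sin t,\ \theta\cos t+e_b\sin t),
\]
which fixes the remaining vector. These flows are right translations and preserve the measure. Hence $\int(Xu)v=-\int u\,Xv$ for $X=X_1+iX_2$ and smooth $u,v$. Up to conventions, $X$ is the spin operator of Newman and Penrose~\cite{NP}. With $\zeta=e_1+ie_2$, we have $X_1\zeta=-\theta$ and $X_2\zeta=-i\theta$. Therefore
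\begin{equation}\label{eq:X}
X\theta=\zeta,\qquad X\zeta=0,\qquad X\bar\zeta=-2\theta.
\end{equation}
All dot products are bilinear. The first two relations give, for smooth $h$,
\begin{equation}\label{eq:Xh}
X^\nu\bigl[h(s+\theta\cdot x)\bigr]=(\zeta\cdot x)^\nu h^{(\nu)}(s+\theta\cdot x).
\end{equation}

\emph{Step 2: the identity.} Put $n_\ell=z_\ell/a_\ell$ and define functions $W_\nu$ on $SO(3)$ by
\begin{equation}\label{eq:W}
W(\lambda)=\sum_{\nu=0}^mW_\nu\lambda^\nu=\prod_{\ell=1}^m(\bar\zeta\cdot n_\ell)\Bigl(\zeta\cdot n_\ell+\frac\lambda{a_\ell}\Bigr).
\end{equation}
Then $W_0=\prod_\ell(1-(\theta\cdot n_\ell)^2)$. By Jensen's inequality,
\begin{equation}\label{eq:w0}
w_0:=\int W_0\ge\exp\Bigl(m\int_0^1\log(1-\mu^2)\dd\mu\Bigr)=(4/e^2)^m\ge2^{-m}.
\end{equation}
Set $Y_\nu=w_0^{-1}X^\nu W_\nu$. Integration by parts and~\eqref{eq:Xh} yield
\begin{equation}\label{eq:pre-elim}
\sum_{\nu=0}^m\int Y_\nu\,h^{(m-\nu)}(s+\theta\cdot x)=\frac1{w_0}\int W(-\zeta\cdot x)\,h^{(m)}(s+\theta\cdot x).
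\end{equation}
For $x=0$ the right-hand side is $h^{(m)}(s)$. For $x=z_\ell$ it is zero, because the $\ell$th factor in~\eqref{eq:W} vanishes on every frame. By mollification, these conclusions hold for compactly supported distributions $h$.

\emph{Step 3: the $Y_\nu$ are polynomials in $\theta$.} Each monomial of $W_\nu$ contains $m$ components of $\bar\zeta$ and $m-\nu$ components of $\zeta$. By~\eqref{eq:X}, applying $X$ preserves the total degree in $(\theta,\zeta,\bar\zeta)$ and raises the degree in $\zeta$ minus the degree in $\bar\zeta$ by one. So every monomial of $X^\nu W_\nu$ has total degree $2m-\nu$ and equal degrees in $\zeta$ and $\bar\zeta$. Pair these factors using
\[
(\bar\zeta\cdot x)(\zeta\cdot x')=x\cdot x'-(\theta\cdot x)(\theta\cdot x')+i\,\theta\cdot(x\times x').
\]
It follows that $Y_\nu$ is a polynomial in $\theta$ of degree at most $2m$. Adding~\eqref{eq:pre-elim} for $(h,x)=(f_0,0)$ and $(h,x)=(f_\ell,z_\ell)$ proves~\eqref{eq:elim}.

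\emph{Step 4: the bound.} Write $W_\nu=D_\nu\prod_\ell b_\ell$, where $b_\ell=\bar\zeta\cdot n_\ell$ and $D_\nu$ is a polynomial in $\zeta$. Then $XD_\nu=0$, and $|D_\nu|\le E_\nu$ because $|\zeta\cdot n_\ell|\le1$. By~\eqref{eq:X},
\[
|b_\ell|\le1,\qquad|Xb_\ell|\le2,\qquad\tfrac12|X^2b_\ell|\le1,\qquad X^3b_\ell=0.
\]
Leibniz's rule therefore bounds $|X^\nu\prod_\ell b_\ell|/\nu!$ by the coefficient of $t^\nu$ in $(1+2t+t^2)^m$, which is at most $4^m$. Together with~\eqref{eq:w0}, this gives~\eqref{eq:Y-bound}.
\end{proof}

\begin{example}
For $m=1$ and $\mu=\theta\cdot n_1$, the construction gives $Y_0=\frac32(1-\mu^2)$ and $Y_1=-3\mu/a_1$. The neighbour is eliminated because $\partial_\mu[(1-\mu^2)h(s+a_1\mu)]$ has integral zero over $(-1,1)$.
\end{example}

\section{Stable reconstruction from one ball}\label{sec:local}

\begin{lemma}\label{lem:legendre}
A complex polynomial $P$ of degree at most $n$ satisfies
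\[
\norm P_{L^2(0,1)}\le(n+1)6^n\norm P_{L^2(1,2)}.
\]
\end{lemma}
\begin{proof}
Let $L_\nu$ be the Legendre polynomials. The functions $\sqrt{2\nu+1}\,L_\nu(2s-3)$ are orthonormal on $(1,2)$. For $1\le|x|\le3$, Laplace's integral gives $|L_\nu(x)|\le(|x|+\sqrt{x^2-1})^\nu\le6^\nu$. Expand $P$, apply Cauchy--Schwarz, and use $\sum_{\nu\le n}(2\nu+1)=(n+1)^2$.
\end{proof}

\begin{theorem}[Local reconstruction]\label{thm:local}
Theorem~\ref{thm:main}\textup{(i)} holds. If $m_j\ge1$, the factor $2$ in~\eqref{eq:local} can be replaced by $1/(1+m_j)$.
\end{theorem}

\begin{proof}
Translate, rescale and relabel so that $j=0$, $z_0=0$ and $T=1$. Let $B=B(0,1)$, and let $z_1,\dots,z_m$ be the other sources with $a_\ell=|z_\ell|<2$. The remaining sources contribute nothing in $B$, so we set their amplitudes to zero. Now $y=(u_0,u_1)=S_Tq$ has compact support, and
\[
F:=\RF[y]=\sum_{\ell=0}^mf_\ell(s+\theta\cdot z_\ell),\qquad f_\ell=q_\ell'\in\mathcal D'(\R).
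\]
Put $\varepsilon=(\E_B(y)/\kappa_0)^{1/2}$.

\emph{Step 1: a state built from the local data.} Let $\tilde u_1=u_1|_B$. Let $\tilde u_0\in H_0^1(B)$ solve
\[
\int_B\nabla\tilde u_0\cdot\nabla\phi=\int_B\nabla u_0\cdot\nabla\phi\qquad(\phi\in H_0^1(B)).
\]
Extend both by zero. The state $\tilde y=(\tilde u_0,\tilde u_1)$ lies in $\X$ and has $\E(\tilde y)\le\E_B(y)$. For $\tilde F=\RF[\tilde y]$, Proposition~\ref{prop:known}(ii) and Cauchy--Schwarz give
\begin{equation}\label{eq:moment-bound}
\norm{\Mom_Y\tilde F}_{L^2(\R)}\le\varepsilon\sup|Y|.
\end{equation}
Both $\Delta(u_0-\tilde u_0)$ and $u_1-\tilde u_1$ vanish in $B$. Take $Y_\nu$ from Theorem~\ref{thm:elim}. By~\eqref{eq:rad} and Lemma~\ref{lem:exterior}, each $\Mom_{Y_\nu}(F-\tilde F)$ is a polynomial of degree at most $2m$ on $(0,2)$.

\emph{Step 2: recovery modulo a polynomial.} Let $Jg(s)=\int_1^sg$, and define
\begin{equation}\label{eq:H}
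H=\sum_{\nu=0}^mJ^\nu\Mom_{Y_\nu}\tilde F.
\end{equation}
Young's inequality on $(0,1)$ and on $(1,2)$ shows that $J^\nu$ has norm at most $1/\nu!$ on $L^2(0,2)$. This cancels the factorial in~\eqref{eq:Y-bound}. Using~\eqref{eq:moment-bound} and $a_\ell<2$, we obtain
\begin{equation}\label{eq:H-bound}
\norm H_{L^2(0,2)}\le8^m\varepsilon\prod_{\ell=1}^m\Bigl(1+\frac1{a_\ell}\Bigr)\le\varepsilon\prod_{\ell=1}^m\frac{24}{a_\ell}.
\end{equation}
By~\eqref{eq:elim},
\[
(f_0-H)^{(m)}=\sum_\nu\partial_s^{m-\nu}\Mom_{Y_\nu}(F-\tilde F).
\]
Step~1 now gives $f_0=H+P$ on $(0,2)$, where $P$ is a polynomial of degree at most $3m$. In particular $q_0\in H^1(0,2)$. Since $q_0$ vanishes on $(1,2)$, we have $q_0(1)=0$.

\emph{Step 3: determination of the polynomial.} On $(1,2)$ we have $f_0=0$, and so $P=-H$. Put $L=(3m+1)6^{3m}\le864^m$. Lemma~\ref{lem:legendre} and~\eqref{eq:H-bound} give
\[
\norm{f_0}_{L^2(0,1)}^2\le\bigl(\norm H_{L^2(0,1)}+L\norm H_{L^2(1,2)}\bigr)^2
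\le(1+L^2)\,\varepsilon^2\prod_{\ell=1}^m\Bigl(\frac{24}{a_\ell}\Bigr)^2.
\]
For $m=0$ the last expression is $2\varepsilon^2$. For $m\ge1$,
\[
(1+m)(1+L^2)24^{2m}\le(2\cdot865^2\cdot24^2)^m\le\Lambda^{2m}.
\]
Since $\Pi_0(\Lambda)\le\prod_{\ell=1}^m(a_\ell/\Lambda)^2$, both estimates follow. Applying~\eqref{eq:local} and the endpoint condition to a difference of two controls gives uniqueness.
\end{proof}

\begin{remark}
The proof is a reconstruction formula. One computes $H$ from the data in the ball, continues the polynomial $H|_{(1,2)}$ to $(0,1)$, and subtracts it from $H$. No smaller concentric ball would suffice, since an amplitude supported near $t=0$ produces a state supported near $\partial B_j$.
\end{remark}

\section{Coercivity and the reachable space of a general array}\label{sec:range}

\subsection{Two-sided bounds}
We make the moment-cancellation test of~\cite[Section~7.3]{AS} quantitative in the number of points.

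\begin{proposition}[Collinear upper bound]\label{prop:upper}
If $Z$ contains distinct collinear points $z_0,\dots,z_m$, with $m\ge0$, then
\[
c_T\le\prod_{\ell=1}^m(e\pi a_{0\ell}/T)^2.
\]
\end{proposition}
\begin{proof}
Let $x_0,\dots,x_m$ be their coordinates along the line, and let $v_j=\prod_{\ell\ne j}(x_j-x_\ell)^{-1}$ be the weights of the divided difference. The Hermite--Genocchi formula gives
\[
\Bigl|\sum_jv_je^{i\omega\mu x_j}\Bigr|\le\frac{|\omega|^m}{m!}\qquad(|\mu|\le1).
\]
Take $q_j=v_jg$ at these points and zero elsewhere, with $g(t)=\sin^{m+1}(\pi t/T)\in H_0^{m+1}(0,T)$. By~\eqref{eq:energy},
\[
\E(S_Tq)\le\frac{\kappa_0}{(m!)^2}\norm{g^{(m+1)}}_{L^2}^2,\qquad
\norm q_{\U}^2\ge\norm{g'}_{L^2}^2\prod_{\ell=1}^ma_{0\ell}^{-2}.
\]
The trigonometric polynomial $\sin^{m+1}(\pi t/T)$ changes at most its sign under translation by $T$. Parseval's identity on $(0,2T)$ therefore gives $\norm{g^{(m+1)}}_{L^2}\le((m+1)\pi/T)^m\norm{g'}_{L^2}$. Finally, $(m+1)^m/m!=\prod_{\nu=1}^m(1+1/\nu)^\nu\le e^m$.
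\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
The delayed control $q(\cdot-T)$ produces the state $S_Tq$ at time $2T$. Part (i) with duration $2T$ shows that $q_j\in H^1(-T,T)$ and $q_j(T)=0$. Since $q_j$ vanishes on $(-T,0)$, it lies in $H_0^1(0,T)$.

We claim that
\[
\kappa_0\Pi_j(\Lambda T)\norm{q_j'}_{L^2}^2\le\frac{\E_{B_j}(S_Tq)}{1+m_j}
\]
for every $j$. For $m_j\ge1$ this is Theorem~\ref{thm:local}. For $m_j=0$ it follows from Proposition~\ref{prop:known}(i). If a point lies in exactly $n\ge1$ of the balls, then each of them has $1+m_j\ge n$. Hence $\sum_j(1+m_j)^{-1}\mathbf1_{B_j}\le1$, and summation proves~\eqref{eq:global}.

For a collinear array, apply Proposition~\ref{prop:upper} to $z_j$ and the points with $0<a_{j\ell}<T/9$. Since $e\pi<9$, this gives $c_T\le\Pi_j(T/9)$ for every $j$.
\end{proof}

\subsection{Closed range and a local membership test}
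\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Any two points are collinear, so Proposition~\ref{prop:upper} gives $c_T=0$ if $d_{\min}=0$. Suppose $d=d_{\min}>0$. Comparison of volumes shows that a ball of radius $r$ contains at most $(1+2r/d)^3$ sources. This gives the bound on $N_T$. The number $n_j(r)$ of other sources within distance $r$ of $z_j$ is zero for $r<d$, and hence is always at most $27(r/d)^3$. Consequently
\[
\log\frac1{\Pi_j(\tau)}=2\int_0^\tau\frac{n_j(r)}r\dd r\le18(\tau/d)^3.
\]
By (ii), finite terminal energy implies $q\in\U$ and the lower bound in~\eqref{eq:separated}, with $C=18\Lambda^3$.

Conversely, let $q\in\U$. Each point lies in at most $N_T$ balls $B_j$. Pointwise Cauchy--Schwarz and Proposition~\ref{prop:known}(i) give the upper bound in~\eqref{eq:separated}. Applied to tails, this bound shows that $\sum_jS_T^jq_j$ converges in $\X$. Thus $S_T:\U\to\X$ is bounded and bounded below, so it is an isomorphism onto a closed subspace.

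For the codimension we use the test states of~\cite[Proposition~4.6]{AS}. Place one source at the origin, and let $z_1,\dots,z_m$ be the others at distance less than $2T$. By a dimension count, some nonzero real spherical harmonic $Y$ of degree $m+1$ vanishes at all the directions $z_\ell/|z_\ell|$. Consider the states
\[
\bigl(0,\chi(|x|)Y(x/|x|)\bigr),\qquad\chi\in C_c^\infty(0,T).
\]
They are orthogonal to the radial states produced at the origin. The velocity produced at $z_\ell$ is invariant under rotations about $\R z_\ell$. By the Funk--Hecke formula, its integral against $Y$ on almost every centred sphere is a multiple of $Y(z_\ell/|z_\ell|)=0$. All other sources contribute nothing in $B(0,T)$. We have found an infinite-dimensional space of states supported in this ball and orthogonal to $\Reach$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iv)}]
Differentiation identifies $\U$ with the families $(f_j)$ in (b). By (iii) and Proposition~\ref{prop:known}, the series in (b) converges to $\RF[S_Tq]$. Since $\RF$ is injective on $\X$, condition (b) is equivalent to reachability.

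Reachability clearly implies (a). Conversely, suppose that $y=S_Tq^x$ in $B(x,r)$ for every $x$, and define $q_j=q_j^{z_j}$. If $|x-z_j|\le r-T$, then $S_T(q^x-q^{z_j})$ vanishes in $B_j$, and (i) gives $q_j^x=q_j$. Sources with $|x-z_j|>r-T$ contribute nothing in $B(x,r-2T)$. Hence $S_Tq=S_Tq^x=y$ in that ball. As $x$ is arbitrary, $S_Tq=y$, and (iii) gives $q\in\U$.
\end{proof}

\section{Geometry and the control cost at long times}\label{sec:cost}

\subsection{The exponent and the leading constant}\label{sec:long}
Let $2\le M<\infty$. By Rellich's theorem~\cite[Chapter~II, \S6]{Ka}, the analytic Hermitian family $G(\omega)$ has analytic eigenvalues and analytic orthonormal eigenvectors near zero. Each eigenvalue is positive for $\omega\ne0$, so its leading term is a positive multiple of an even power. Choose an eigenvalue with the largest order $2n$ and, among those, the smallest coefficient $\gamma$. Let $v(\omega)=\sum_\nu v^\nu\omega^\nu$ be its unit eigenvector. Then
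\begin{equation}\label{eq:branch}
\lambda_{\min}G(\omega)\sim\gamma\omega^{2n},\qquad
\norm{V_\omega v(\omega)}=\sqrt\gamma\,|\omega|^n+O(|\omega|^{n+1}).
\end{equation}
Since $G(0)$ has rank one, $n\ge1$.

\begin{lemma}\label{lem:degree}
We have $n=p(Z)$.
\end{lemma}
\begin{proof}
Let $\mathbf e_j$ be the $j$th coordinate vector. The function $\Psi_\omega=\omega^nV_\omega G(\omega)^{-1}\mathbf e_j$ is meromorphic near zero, with values in $L^2(\Sph)$. For real $\omega$ its squared norm is $\omega^{2n}(G(\omega)^{-1})_{jj}$, which is bounded by~\eqref{eq:branch}. It is therefore holomorphic at zero. Set
\[
U(\omega;t,x)=\frac1{4\pi}\int_{\Sph}e^{-i\omega(t+\theta\cdot x)}\Psi_\omega(\theta)\dd\theta.
\]
Then $U(\omega;t,z_\ell)=\omega^ne^{-i\omega t}\delta_{j\ell}$. The coefficient of $\omega^n$ in $U$ is a polynomial of degree at most $n$ satisfying~\eqref{eq:interp}. Hence $p(Z)\le n$.

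For the converse, define a functional on polynomials by
\[
\mathcal A(u)=\sum_{\nu,\ell}v_\ell^\nu\,\bigl[(-i\partial_t)^\nu u\bigr](0,z_\ell).
\]
Its value on $(t+\theta\cdot x)^b$ is $(-i)^bb!$ times the coefficient of $\omega^b$ in $V_\omega v(\omega)(\theta)$. By~\eqref{eq:branch}, this is zero for $b<n$.

The polynomials $(t+\theta\cdot x)^b$, $\theta\in\Sph$, span all homogeneous waves of degree $b$. Indeed, their span has the same dimension as the span of the coefficient functions $\theta^\alpha$, $|\alpha|\le b$, on $\Sph$, namely $(b+1)^2$. Counting Cauchy data gives the dimension $\binom{b+2}2+\binom{b+1}2=(b+1)^2$ for the homogeneous waves. Thus $\mathcal A$ annihilates all polynomial waves of degree less than $n$. A solution of~\eqref{eq:interp} has $\mathcal A(u)=v_j^0$, and this is nonzero for some $j$. Hence $p(Z)\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}\textup{(i)}]
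The assertion on $\gamma$ follows from~\eqref{eq:branch} and Lemma~\ref{lem:degree}.

\emph{Upper bound.} Let $\tilde v$ be the Taylor polynomial of $v$ of degree $p$. Since $\norm{V_\omega}\le\sqrt M$, \eqref{eq:branch} gives
\[
\norm{V_\omega\tilde v(\omega)}\le\sqrt\gamma\,|\omega|^p+C|\omega|^{p+1}
\]
near zero, and hence on all of $\R$ after increasing $C$. Fix $0\ne g\in C_c^\infty(0,1)$, and put $g_T(t)=g(t/T)$ and $q=\tilde v(-i\partial_t)g_T$. This control is supported in $(0,T)$. By~\eqref{eq:energy},
\[
\bigl(\E(S_Tq)/\kappa_0\bigr)^{1/2}\le\sqrt\gamma\,\norm{g_T^{(p+1)}}_{L^2}+C\norm{g_T^{(p+2)}}_{L^2},
\]
while $\norm q_{\U}=(1+O(T^{-1}))\norm{g_T'}_{L^2}$. Let $T\to\infty$ and then minimize over $g$. This gives $\limsup T^{2p}c_T\le\gamma\mu_p$.

\emph{Lower bound.} For an integer $N\ge1$, let $\mu_{p,N}$ be the infimum of
\[
I_N(f)=\frac1{2\pi}\int_\R\min\{|\omega|,N\}^{2p}|\widehat f(\omega)|^2\dd\omega
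\]
over unit vectors $f\in L^2(0,1)$ of mean zero. These numbers are nondecreasing and at most $\mu_p$. Fix $N$ and $\varepsilon\in(0,1)$. Outside each neighbourhood of zero, $\lambda_{\min}G$ has a positive lower bound. Together with~\eqref{eq:branch}, this shows that for large $T$ and all $\omega$,
\[
T^{2p}\lambda_{\min}G(\omega/T)\ge(1-\varepsilon)\gamma\min\{|\omega|,N\}^{2p}.
\]
Insert this in~\eqref{eq:energy} and rescale each $q_j'$ to $(0,1)$. We obtain $\liminf T^{2p}c_T\ge\gamma\mu_{p,N}$.

It remains to show that $\mu_{p,N}\to\mu_p$. Choose admissible $f_N$ with $I_N(f_N)\le\mu_{p,N}+1/N$, and pass to a subsequence converging weakly to $f$. Then $|\widehat f_N|\le1$ and $\widehat f_N\to\widehat f$ pointwise. For $0<A\le N$,
\[
\frac1{2\pi}\int_{|\omega|>A}|\widehat f_N|^2\dd\omega\le(\mu_p+1)A^{-2p}.
\]
Hence $\norm f_{L^2}=1$. Fatou's lemma gives $f\in H^p(\R)$ and $\norm{f^{(p)}}_{L^2}^2\le\lim\mu_{p,N}$. Since $f$ is supported in $[0,1]$ and has mean zero, it has a primitive in $H_0^{p+1}(0,1)$. Thus $\mu_p\le\lim\mu_{p,N}$.
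\end{proof}

\begin{example}
For two sources with delay $a$, we have $p=1$ and $\gamma=a^2/6$. The periodic Wirtinger inequality gives $\mu_1=4\pi^2$, attained at $g'=\sin2\pi t$. Therefore $c_T\sim\frac{2\pi^2}3(a/T)^2$, and the dipole upper bound of~\cite[Section~7.2]{AS} is asymptotically exact for a pair.
\end{example}

\subsection{Generic and extremal configurations}
\begin{proof}[Proof of Theorem~\ref{thm:long}\textup{(ii)}]
\emph{The lower value.} Polynomials of degree at most $p$ on $\Sph$ form a space of dimension $(p+1)^2$. If $(p+1)^2<M$, then for each $\omega$ there is a unit vector $\xi$ with
\[
\sum_j\xi_j\sum_{\nu\le p}\frac{(i\omega\theta\cdot z_j)^\nu}{\nu!}=0\qquad(\theta\in\Sph).
\]
Taylor's formula gives $\lambda_{\min}G(\omega)=O(\omega^{2p+2})$, contrary to (i). Thus $p\ge n_0:=\lceil\sqrt M\rceil-1$.

Harmonic polynomials of degree at most $n_0$ form a space of dimension $(n_0+1)^2\ge M$. Choose independent elements $h_1,\dots,h_M$. Then $\det(h_j(z_\ell))$ is a nonzero polynomial on $(\R^3)^M$. Off its zero set, \eqref{eq:interp} has time-independent solutions of degree at most $n_0$, so $p=n_0$.

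\emph{The upper value.} Take a frame as in Section~\ref{sec:elim}. For real $x$, we have $\zeta\cdot x=0$ exactly when $x\in\R\theta$. So the numbers $\zeta\cdot z_j$ are distinct for a dense set of frames. Polynomials in $\zeta\cdot x$ are harmonic, and Lagrange interpolation gives $p\le M-1$. For collinear arrays, Proposition~\ref{prop:upper} and (i) give equality.

Conversely, suppose $p=M-1$. Then harmonic polynomials of degree at most $M-2$ do not interpolate all data on $Z$. Hence some $\xi\ne0$ satisfies $\sum_j\xi_j(\zeta\cdot z_j)^\nu=0$ for all frames and all $\nu\le M-2$. When the numbers $\zeta\cdot z_j$ are distinct, this forces $\xi$ to be a multiple of their divided-difference weights. Therefore every $\xi_j$ is nonzero, and
\begin{equation}\label{eq:directions}
\xi_j\prod_{\ell\ne j}\zeta\cdot(z_j-z_\ell)\quad\text{is independent of }j.
\end{equation}
By continuity, \eqref{eq:directions} holds for all frames.

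If $Z$ is not collinear, take a two-dimensional face of its convex hull, or the hull itself if it is planar. Label a vertex of this polygon $z_1$ and the adjacent vertices $z_2,z_3$. The line through $z_1$ parallel to $z_2-z_3$ meets the hull only at $z_1$. With $\theta$ in that direction, the expression in~\eqref{eq:directions} vanishes for $j=2$ and not for $j=1$, a contradiction.
\end{proof}

\subsection{Equally spaced lines and the cubic lattice}
The lower bound for the lattice uses delayed copies of a control. It is a quantitative form of the time-translation argument by which injectivity is proved in~\cite[Section~2.4]{AS2}.

\begin{proof}[Proof of Theorem~\ref{thm:long}\textup{(iii)}]
Rescale so that $d=1$ and $R=T$. The constants $C$ below are absolute.

\emph{Step 1: the line.} Put $\Sigma(\tau)=\sum_{1\le\nu<M}\log_+(\tau/\nu)$. Then $2\Sigma\le\log(1/\Pi)\le4\Sigma$. For $2\le\tau\le M$ we have $\Sigma(\tau)\asymp\tau$. For $\tau>M$ we have $\Sigma(\tau)=(M-1)\log(\tau/M)+\Sigma(M)$. Thus $\Sigma(\tau)\asymp\min\{M,\tau\}\log(2+\tau/M)$ for $\tau\ge2$, and~\eqref{eq:two-sided} proves the claim for $T\ge18$.

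\emph{Step 2: reduction of the lattice to scalar forms.} For $\eta\in[-\pi,\pi]^3$ and compactly supported $f\in L^2(\R)$ of mean zero, let
\[
Q_\eta(f)=\sum_{z\in\Z^3}e^{-i\eta\cdot z}\ip{A_{|z|}f}f.
\]
If $f$ is supported in an interval of length $L$, the terms with $|z|\ge L$ vanish. Take $q_z'=e^{i\eta\cdot z}f$ on a large cube and zero elsewhere. By~\eqref{eq:energy}, the energy per source tends to $\kappa_0Q_\eta(f)$ as the cube grows. Hence $Q_\eta^{1/2}$ is a translation-invariant seminorm, and $c_T\norm f_{L^2}^2\le Q_\eta(f)$ when $L=T$.

Conversely, let $q\in\U$ have finitely many nonzero components, and put $f^\eta=\sum_ze^{-i\eta\cdot z}q_z'$. The means over $\eta$ of $Q_\eta(f^\eta)$ and $\norm{f^\eta}_{L^2}^2$ are $\E(S_Tq)/\kappa_0$ and $\norm q_{\U}^2$. Such controls are dense and $S_T$ is bounded. Consequently
\begin{equation}\label{eq:floquet}
c_T=\inf\Bigl\{Q_\eta(f):\ \eta\in[-\pi,\pi]^3,\ f\in L^2(0,T),\ \norm f_{L^2}=1,\ \textstyle\int f=0\Bigr\}.
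\end{equation}

\emph{Step 3: upper bound for $c_T$.} For real $g\in C_c^\infty(\R)$, the function $\xi\mapsto|\widehat g(|\xi|)|^2$ is a Schwartz function on $\R^3$. Polar coordinates and Poisson summation give
\[
\ip{A_{|x|}g'}{g'}=\frac1{4\pi^2}\int_{\R^3}e^{ix\cdot\xi}|\widehat g(|\xi|)|^2\dd\xi,\qquad
Q_0(g')=2\pi\sum_{z\in\Z^3}|\widehat g(2\pi|z|)|^2.
\]
Consider
\[
g_0(t)=\operatorname{Im}\bigl[(1-i)^{-1/2}e^{-\pi(1+i)t^2/2}\bigr],\qquad
\widehat g_0(\omega)=e^{-\omega^2/(4\pi)}\sin\frac{\omega^2}{4\pi}.
\]
The transform vanishes at every $2\pi|z|$, since $|z|^2$ is an integer. Let $g=\chi g_0$, where $\chi\in C_c^\infty(-T/2,T/2)$ equals one for $|t|\le T/2-1$ and has $C^2$ norm at most $C$. Estimating $g-g_0$ and its second derivative in $L^1$ gives
\[
|\widehat g(\omega)-\widehat g_0(\omega)|\le\frac{CT^2}{1+\omega^2}\,e^{-\pi(T/2-1)^2/2}.
\]
Since $\pi/4>1/2$, it follows that $Q_0(g')\le Ce^{-T^2/2}$. Also $\norm{g'}_{L^2}\to\norm{g_0'}_{L^2}>0$. Hence $c_T\le Ce^{-T^2/2}$ for large $T$.

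\emph{Step 4: coercivity on a subspace.} Let $T\ge1$. On functions of mean zero in $L^2(0,2T)$, the form $Q_\eta$ is given by the identity plus the operator with kernel $K(t-s)$, where
\[
K=\sum_{0<|z|<2T}\frac{e^{-i\eta\cdot z}}{2|z|}\mathbf1_{[-|z|,|z|]}.
\]
Put $s_*=\lfloor Ts\rfloor/T$. The kernel $K(t-s_*)$ has rank at most $2T^2+1$. With $r_3(N)=\#\{z\in\Z^3:|z|^2=N\}$,
\[
|K(t-s)-K(t-s_*)|\le\sum_{1\le N<4T^2}\frac{r_3(N)}{2\sqrt N}\,\mathbf1_{\{||t-s|-\sqrt N|\le1/T\}}.
\]
These numbers $\sqrt N$ are at least $1/(4T)$ apart, so at most nine indicators are nonzero at a point. Each has integral at most $8$ over $(0,2T)^2$. The squared Hilbert--Schmidt norm of the difference is therefore at most $18\sum_{1\le N<4T^2}r_3(N)^2/N$. The known estimate $\sum_{N\le x}r_3(N)^2\le Cx^2$ for $x\ge1$, see~\cite{CKO}, bounds this by $CT^2$ after dyadic summation.

An operator with squared Hilbert--Schmidt norm $b$ has at most $4b$ singular values above $1/2$. Thus there is an integer $1\le n\le CT^2$ such that, for each $\eta$,
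\begin{equation}\label{eq:subspace}
Q_\eta(h)\ge\tfrac12\norm h_{L^2}^2
\end{equation}
on a subspace of codimension at most $n$ of the functions of mean zero in $L^2(0,2T)$.

\emph{Step 5: lower bound for $c_T$.} Let $f$ be as in~\eqref{eq:floquet}, and put $\delta=T/n$. By a dimension count, there are $b_0,\dots,b_n$ with $\sum|b_\nu|=1$ such that $h=\sum_\nu b_\nu f(\cdot-\nu\delta)$ satisfies~\eqref{eq:subspace}. The seminorm property gives $Q_\eta(h)\le Q_\eta(f)$.

For $s\in(0,\delta)$, form the polynomials
\[
P(\lambda)=\sum_\nu b_\nu\lambda^\nu,\qquad f_s(\lambda)=\sum_\nu f(s+\nu\delta)\lambda^\nu,\qquad h_s(\lambda)=\sum_\nu h(s+\nu\delta)\lambda^\nu.
\]
Then $h_s=Pf_s$, and both factors have degree at most $n$. The Mahler measure $\mathfrak m(P)$, the geometric mean of $|P|$ on the unit circle, is multiplicative. For every polynomial it satisfies $2^{-\deg P}|P|_1\le\mathfrak m(P)\le|P|_2$, where the norms are those of the coefficient vector~\cite{Ma}. Hence $|h_s|_2\ge4^{-n}|f_s|_2$. Squaring and integrating in $s$ gives $\norm h_{L^2}^2\ge16^{-n}$. By~\eqref{eq:subspace} and~\eqref{eq:floquet}, $c_T\ge\frac12\,16^{-n}\ge e^{-CT^2}$.
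\end{proof}

\section{Conclusions}
In three dimensions, terminal synthesis by point sources is a local problem. One ball determines one amplitude, and the cost is bounded by a product over nearby sources. Uniform separation is exactly the condition for global stability, whatever the number of sources. For a fixed finite array, the long-time cost is governed by interpolation with polynomial waves.

One gap remains. For the worst array with separation $d$, our results place $\log(1/c_T)$ between constant multiples of $(cT/d)^2$ and $(cT/d)^3$ at long times. The first order is exact for the cubic lattice. We do not know whether some other separated array is worse.

\begin{thebibliography}{99}
\bibitem{AS} K.~Ammari and M.~Sini, \emph{Controllability of acoustic waves by point sources: reachable states and stable reconstruction}, arXiv:2611.20059.
\bibitem{AS1} K.~Ammari and M.~Sini, \emph{Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors}, arXiv:2611.33568.
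\bibitem{AS2} K.~Ammari and M.~Sini, \emph{Point-source control of acoustic waves with a dispersive inclusion: reachability and resonances}, arXiv:2612.33229.
\bibitem{BU} S.~Barthelm\'e and K.~Usevich, \emph{Spectral properties of kernel matrices in the flat limit}, arXiv:1910.14067.
\bibitem{BW} A.~B\"ottcher and H.~Widom, \emph{From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger--Sobolev inequalities}, arXiv:math/0412269.
\bibitem{CKO} S.~K.~K.~Choi, A.~V.~Kumchev and R.~Osburn, \emph{On sums of three squares}, Int. J. Number Theory \textbf{1} (2005), 161--173.
\bibitem{EH} A.~El Badia and T.~Ha-Duong, \emph{An inverse source problem in potential analysis}, Inverse Problems \textbf{16} (2000), 651--663.
\bibitem{EN} A.~El Badia and T.~Nara, \emph{An inverse source problem for Helmholtz's equation from the Cauchy data with a single wave number}, Inverse Problems \textbf{27} (2011), 105001.
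\bibitem{FN} A.~Fannjiang and C.~Nguyen, \emph{Certified spherical MUSIC for 3D localization under adversarial subspace perturbations}, arXiv:2609.03264.
\bibitem{He} S.~Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
\bibitem{Ka} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KN} S.~Kunis and D.~Nagel, \emph{On the smallest singular value of multivariate Vandermonde matrices with clustered nodes}, arXiv:1907.07119.
\bibitem{LP} P.~D.~Lax and R.~S.~Phillips, \emph{Scattering Theory}, Academic Press, 1967.
\bibitem{Li} W.~Li, \emph{Multiscale estimates for the condition number of non-harmonic Fourier matrices}, arXiv:2308.00617.
\bibitem{Ma} K.~Mahler, \emph{An application of Jensen's formula to polynomials}, Mathematika \textbf{7} (1960), 98--100.
\bibitem{MS} M.~M.~Malamud and K.~Schm\"udgen, \emph{Spectral theory of Schr\"odinger operators with infinitely many point interactions and radial positive definite functions}, arXiv:1208.1203.
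\bibitem{Mo} A.~Moradifam, \emph{Localization of sparse passive sources with unknown wave speed from low-frequency boundary data}, arXiv:2611.39884.
\bibitem{NP} E.~T.~Newman and R.~Penrose, \emph{Note on the Bondi--Metzner--Sachs group}, J. Math. Phys. \textbf{7} (1966), 863--870.
\bibitem{OIO} T.~Ohe, H.~Inui and K.~Ohnaka, \emph{Real-time reconstruction of time-varying point sources in a three-dimensional scalar wave equation}, Inverse Problems \textbf{27} (2011), 115011.
\end{thebibliography}
\end{document}
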